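# Distributed Online Stochastic Convex-Concave Optimization with Unknown Predictive Mappings: Minimax Dynamic Regret in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent with a linear predictive mapping has small dynamic regret when the saddle points nearly follow that mapping, but the mapping must be supplied in advance. This paper studies the price of not knowing it. For every norm whose unit ball has polynomially many vertices, which covers the simplex with the 1-norm, we give a distributed algorithm with dynamic saddle point regret $\tilde{\mathcal O}(\sqrt{T(D+V_T)})$. Here $D$ is the dimension and $V_T$ is the path-variation under the best nonexpansive matrices in hindsight. A matrix with $D^2$ unknown entries therefore costs only as much as $D$ units of variation. The rate is minimax optimal on the simplex up to logarithms, and multiple consensus steps remove its dependence on the network. We also prove two limits. For every $\gamma>0$ there are norms in which a known mapping gives nearly dimension-free regret, while an unknown one costs $D^{1-\gamma}\sqrt T$. Under the planted clique hypothesis, no polynomial-time algorithm attains the minimax rate on the simplex.

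**Index Terms:** Distributed optimization, online convex-concave optimization, predictive mappings, dynamic regret, minimax lower bounds.

## I. Introduction

Online convex optimization models decisions that are made before their losses are known [2]. In its distributed convex-concave version, $n$ agents face the problem

$$\min_{x_t\in X}\max_{y_t\in Y}\ \sum_{t=1}^T f_t(x_t,y_t),\qquad f_t=\sum_{i=1}^n f_{i,t}. \tag{1}$$

The sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are convex and compact. Each $f_{i,t}$ is convex-concave, and only agent $i$ can query it. Given saddle points $(x_t^*,y_t^*)$ of $f_t$, the performance of agent $j$ is measured by

$$\mathrm{Reg}^j(T)=\Big|\,\mathbb E\sum_{t=1}^T\big[f_t(x_{j,t},y_{j,t})-f_t(x_t^*,y_t^*)\big]\Big|. \tag{2}$$

Zhang *et al.* [1] combine mirror descent with predictive matrices $B_t,C_t$. They bound (2) in terms of $V_T=\max\{V_T^x,V_T^y\}$, where

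$$V_T^x=\sum_{t<T}\|x_{t+1}^*-B_tx_t^*\|,\qquad V_T^y=\sum_{t<T}\|y_{t+1}^*-C_ty_t^*\|. \tag{3}$$

Good matrices can reduce $V_T$ from order $T$ to zero, but [1] leaves their choice to the designer's experience. In a matrix game, for instance, this means knowing the Markov chains that move the equilibrium strategies.

We ask how much regret is added when the agents must compete with the best matrices using only stochastic gradients. Table I summarizes the answer. It omits network factors and takes unknown matrices to be constant in time.

**Table I. Dynamic regret with predictive mappings, $D=\max\{d,m\}$.**

| Reference | Mapping | Geometry | Regret |
|---|---|---|---|
| [3], [4] | known | Bregman | $\mathcal O(\sqrt T(1+V_T))$ |
| [1], tuned to $V_T$ | known | Bregman | $\mathcal O(\sqrt{T(1+V_T)})$ |
| [3], by covering | unknown | Bregman | $\tilde{\mathcal O}(D\sqrt T+V_T\sqrt T)$ |
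| Theorem 1 | unknown | polynomially many vertices | $\tilde{\mathcal O}(\sqrt{DT}+\sqrt{V_TT})$ |
| Theorem 2 | unknown | simplex | matching lower bound |
| Theorem 3 | unknown | a constructed norm | added cost $\Omega(D^{1-\gamma}\sqrt T)$ |

### A. Literature Review

Hall and Willett [3] introduced mirror descent with a dynamical model, and Shahrampour and Jadbabaie [4] extended it to networks. Adaptation to an unknown path-variation is treated in [5].

The closest earlier result on unknown models is the covering method of [3]. For a general matrix it pays for $D^2$ parameters, so even with optimal tuning its guarantee is vacuous until $T\gg D^2$. Sparse coding [6] adapts to comparators that are sparse in a supplied dictionary, in the Euclidean norm. Spectral filtering [7] and shift-invariant estimation [8] treat unknown linear dynamics under squared error, with direct observations of the signal. Assos *et al.* [9] prove a computational barrier for recurring comparators from a hypergraph version of planted clique.

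Several of our tools have earlier sources:

- We sparsify matrices by Maurey's empirical method [10]. Daniely and Granot [11] compose short unbiased descriptions across the layers of a neural network, and Wang *et al.* [12] use unbiased random comparators for dynamic regret.
- Our decision rule is a form of defensive forecasting [13]. Running consensus over blocks of rounds follows [14].
- Storing data in nearly orthogonal vectors is a familiar lower-bound device [15], [16], as are reductions from planted clique [17].

### B. Contributions

1) We show that trajectories of an unknown nonexpansive matrix have unbiased, low-variance descriptions of length $\tilde{\mathcal O}(D+V_T)$. The idea is to sparsify the powers $B,B^2,B^4,\dots$ independently, so that no point of the trajectory uses the same random matrix twice. This gives one distributed algorithm that competes with all such matrices, including matrices that change over time (Theorem 1).

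2) We prove a matching lower bound on the simplex (Theorem 2). With enough consensus steps, the two bounds agree up to logarithms in $n$, $T$, $D$, the path-variation and the number of changes.

3) We show that the improvement over covering is not available in every geometry (Theorem 3). Under the planted clique hypothesis, the minimax rate on the simplex is also out of reach in polynomial time (Theorem 4).

### C. Notations

We write $[k]=\{1,\dots,k\}$, $\triangle_d$ for the probability simplex, and $e_i$ for the coordinate vectors. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and matrices carry the induced norm. Throughout, $T\ge2$ and $\ell=\lceil\log_2T\rceil$. The letter $c$ denotes positive absolute constants, and $\tilde{\mathcal O}$ hides logarithmic factors.

## II. Preliminaries

### A. Graph Theory and Basic Assumptions

In round $t$ the agents communicate over a directed graph $\mathcal G_t$ with a doubly stochastic matrix $A_t$. Its entries exceed $\zeta>0$ on the diagonal and on edges, and vanish elsewhere.

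**Assumption 1.** For some integer $Q\ge1$, the union of $\mathcal G_{kQ+1},\dots,\mathcal G_{(k+1)Q}$ is strongly connected for every $k\ge0$.

**Lemma 1** ([18], as stated in [1]). Under Assumption 1,
$$\big|[A_t\cdots A_s]_{ij}-1/n\big|\le\Gamma\sigma^{t-s},$$
where $\sigma=(1-\zeta/4n^2)^{1/Q}$ and $\Gamma=\sigma^{1-2Q}$.

**Assumption 2.** The losses are fixed before play, and $X,Y$ lie in the unit balls of their norms. At every point, the oracle of agent $i$ returns unbiased estimates of a subgradient of $f_{i,t}$ in $x$ and a supergradient in $y$. Both estimates have dual norm at most $G$. Oracle randomness is independent across rounds and of the agents' randomness, but it may be correlated among agents.

In particular, each $f_{i,t}$ varies by at most $4G$ over $X\times Y$.

We call $(B_t,C_t)_{t<T}$ *admissible* if $\|B_t\|,\|C_t\|\le1$. Let $S_T\ge1$ be the number of maximal intervals on which this pair is constant. Unlike [1], we do not require the matrices to preserve the constraint sets or to contract a Bregman divergence.

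### B. Polyhedral Norms

**Assumption 3.** Each of the two unit balls is a polytope with at most $N$ vertices.

For simplices with the 1-norm, $N=2D$ and every column-stochastic matrix is admissible.

We describe all constructions for $x$; those for $y$ are identical. Let $\mathcal A=-\mathcal A$ be the vertex set of the unit ball. The Kiefer–Wolfowitz theorem [19] gives a distribution $\mu$ on $\mathcal A$ such that, after a linear change of coordinates,

$$d\,\mathbb E_{a\sim\mu}[aa^\top]=I,\qquad \|a\|_2\le1\quad(a\in\mathcal A). \tag{4}$$

Sections III and IV use these coordinates. In them, $\|g\|_*\le\|g\|_2\le\sqrt d\|g\|_*$.

For $\xi$ uniform on $[0,1)^d$, define the coordinatewise rounding $\mathrm{rd}_\xi(g)=d^{-1/2}\lfloor d^{1/2}g+\xi\rfloor$. It is unbiased and maps the dual unit ball into the finite set
$$\mathcal Z=\{h\in d^{-1/2}\mathbb Z^d:\|h\|_*\le2\}.$$
It also satisfies

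$$\Pr[\mathrm{rd}_\xi(g)\ne\mathrm{rd}_\xi(g')]\le\sqrt d\,\|g-g'\|_1\le d^{3/2}\|g-g'\|_*. \tag{5}$$

## III. Distributed Optimization with Sketched Predictive Mappings

### A. Algorithm Design

The algorithm has four components.

*1) Candidate trajectories.* A *sketch* is a list of $\ell d$ pairs $(a_k,b_k)\in\mathcal A^2$. It represents the matrix $\ell^{-1}\sum_kb_ka_k^\top$. A *candidate* consists of:

- a partition of $[T]$ into intervals, called epochs;
- sketches $\hat M_0,\dots,\hat M_{\ell-1}$ for each epoch;
- a correction $\hat\delta_t\in\{0\}\cup2\mathcal A$ for each round.

For $s\ge1$, let $2^{\nu(s)}$ be the largest power of two dividing $s$, and put $s^-=s-2^{\nu(s)}$. Numbering the rounds of an epoch from zero, the candidate's trajectory is

$$\hat u_0=\hat\delta_0,\qquad \hat u_s=\hat M_{\nu(s)}\hat u_{s^-}+\hat\delta_s. \tag{6}$$

These points need not lie in $X$.

The prior $\pi$ on candidates is generated by independent choices. Each round $t\ge2$ starts an epoch with probability $1/T$. Each correction is nonzero with probability $1/T$. All vertices are chosen uniformly.

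A *learner* keeps a weight $w(\hat u,\lambda)$ for every candidate and every $\lambda\in\{1,2^{-1},\dots,2^{-\ell}\}$. Its initial value is $\pi(\hat u)/(\ell+1)$.

*2) Decisions.* For round $t$, a point $x\in X$ and $h,h'\in\mathcal Z$, let
$$\Psi_x(h,h')=\sum_{\hat u,\lambda}w(\hat u,\lambda)\tanh\big(\lambda\langle h-h',x-\hat u_t\rangle\big).$$
The learner selects $x_t\in X$ and a distribution $\phi_t$ on $\mathcal Z$, with mean $\bar h_t$, such that

$$x_t\in\arg\min_{x\in X}\langle\bar h_t,x\rangle,\qquad \mathbb E_{h'\sim\phi_t}\Psi_{x_t}(h,h')\le0\quad\text{for all }h\in\mathcal Z. \tag{7}$$

Such a pair exists. For fixed $x$ the matrix $\Psi_x$ is skew-symmetric, so its game has value zero and the second condition is feasible. Each condition in (7) thus defines a correspondence with nonempty convex values and closed graph, and Kakutani's theorem applies. All agents use the same deterministic rule to select a solution.

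*3) Updates.* On receiving feedback $h_t\in\mathcal Z$ for round $t$, the learner sets

$$w(\hat u,\lambda)\leftarrow w(\hat u,\lambda)\Big(1+\mathbb E_{h'\sim\phi_t}\tanh\big(\lambda\langle h_t-h',x_t-\hat u_t\rangle\big)\Big). \tag{8}$$

*4) Consensus.* Time is divided into blocks of $H$ rounds. We choose $H$ so that the product $\Phi$ of the consensus matrices used in any full block satisfies

$$|[\Phi]_{ij}-1/n|\le(2n^2T^2D^2)^{-1}. \tag{9}$$

**Algorithm 1** (at agent $i$).

*Initialize* two learners for $x$, one for odd blocks and one for even blocks. All agents share a random seed. In block $b=1,2,\dots$:

1. Play every round by (7), using the learner with the parity of $b$.
2. Draw from the seed a uniform round $\tau_b$ among the $H$ positions of the block. If $\tau_b\le T$, store the stochastic gradient of that round, divided by $G$.
3. If $b\ge2$, run consensus throughout the block on the vectors stored in block $b-1$.
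4. If $b\ge2$, round the result at the end of the block, with a fresh $\xi$ from the seed. Give it to the other learner as feedback for round $\tau_{b-1}$.

The same procedure runs for $y$ with negated gradients. Each message contains $d+m$ real numbers, as in [1].

### B. Main Convergence Results

The first lemma is the structural result behind the regret bound.

**Lemma 2.** Let $u_1,\dots,u_T$ lie in the unit ball. Let $\|B_t\|\le1$, with $B_t$ constant on each of $S$ intervals, and put
$$V=\sum_{t<T}\|u_{t+1}-B_tu_t\|,\qquad \mathcal C=\ell^2\ln(NT)(dS+V).$$
There is a random candidate such that, for all $t$ and $g$,

$$\mathbb E\hat u_t=u_t,\qquad \mathbb E\langle g,\hat u_t-u_t\rangle^2\le(25\ell-1)\|g\|_*^2,\qquad \mathbb E\ln\frac1{\pi(\hat u)}\le5\mathcal C. \tag{10}$$

*Proof:* Call a linear map $F$ into a Euclidean space a *test map* if $\|Fa\|_2\le1$ for all $a\in\mathcal A$. The identity is a test map by (4), and so is every functional of dual norm at most one. If $F$ is a test map and $\|M\|\le1$, then $FM$ is a test map.

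*One matrix.* Given $\|M\|\le1$, draw $\ell d$ independent pairs with $a_k\sim\mu$, $b_k\in\mathcal A$ and $\mathbb E[b_k\mid a_k]=Ma_k$. This is possible because $Ma_k\in\operatorname{conv}\mathcal A$. By (4), the resulting sketch has $\mathbb E\hat M=M$. For every test map $F$ and every vector $v$,

$$\mathbb E\|F(\hat M-M)v\|_2^2\le\frac{\ell d}{\ell^2}\,\mathbb E_\mu\langle a,v\rangle^2=\frac{\|v\|_2^2}{\ell}. \tag{11}$$

*One epoch.* Start a new epoch whenever $B_t$ changes. In an epoch with matrix $B$, number the rounds from zero and set

$$\delta_0=u_0,\qquad\delta_s=u_s-B^{2^{\nu(s)}}u_{s^-}. \tag{12}$$

The norm $\|\delta_s\|$ is at most $2$. By telescoping, it is also at most the variation accumulated on $[s^-,s)$. For each fixed value of $\nu(s)$ these intervals are disjoint. Summing over all epochs gives

$$\sum\|\delta_s\|\le S+\ell V. \tag{13}$$

Let $\hat M_j$ be a random sketch of $B^{2^j}$. With probability $\|\delta_s\|/2$, let $\hat\delta_s$ be twice a random vertex with mean $\delta_s/\|\delta_s\|$; otherwise let it be zero. Make all these choices independently. Then $\mathbb E\hat\delta_s=\delta_s$ and $\mathbb E\|F\hat\delta_s\|_2^2\le4$ for every test map $F$.

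The vector $\hat u_{s^-}$ involves only sketches with index greater than $\nu(s)$. It is therefore independent of $\hat M_{\nu(s)}$ and $\hat\delta_s$. With $M=B^{2^{\nu(s)}}$,
$$\hat u_s-u_s=M(\hat u_{s^-}-u_{s^-})+(\hat M_{\nu(s)}-M)\hat u_{s^-}+(\hat\delta_s-\delta_s).$$
Given $\hat u_{s^-}$, the last two terms are independent and centered. Unbiasedness follows by induction.

Let $v_s=\sup_F\mathbb E\|F(\hat u_s-u_s)\|_2^2$, where $F$ ranges over test maps. Since $\mathbb E\|\hat u_{s^-}\|_2^2\le1+v_{s^-}$, inequality (11) gives
$$1+v_s\le(1+1/\ell)(1+v_{s^-})+4,\qquad 1+v_0\le5.$$
The chain $s,s^-,\dots,0$ has at most $\ell$ steps. Hence $1+v_s\le\mathrm e(5+4\ell)\le25\ell$.

*Prior mass.* A candidate with $S$ epochs and $J$ nonzero corrections satisfies
$$\ln(1/\pi)\le3+S\ln T+2S\ell^2d\ln N+J\ln(NT).$$
By (13), $\mathbb EJ\le(S+\ell V)/2$, which proves the last claim. $\square$

**Lemma 3.** Suppose that a learner is updated on a set $\mathcal T\subset[T]$ of rounds, and that each update precedes its decision for the next round of $\mathcal T$. For any feedback, and any sequence $u_t\in X$ as in Lemma 2,
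$$\sum_{t\in\mathcal T}\langle h_t,x_t-u_t\rangle\le236\sqrt{\ell\,\mathcal C\,|\mathcal T|}.$$

*Proof:* See Appendix A.

**Theorem 1.** Let Assumptions 2 and 3 and condition (9) hold. For every agent $j$, every choice of saddle points and every admissible sequence $(B_t,C_t)$, Algorithm 1 satisfies

$$\mathrm{Reg}^j(T)\le480\,nG\sqrt{\ell^3\ln(NT)}\,\sqrt{HT\,(DS_T+V_T)}. \tag{14}$$

The algorithm uses none of $B_t$, $C_t$, $S_T$ and $V_T$.

*Proof:* The regret is at most $4nGT$, so we may assume $H\le T$.

Consider an ideal run in which every agent rounds the exact average of the stored vectors. In this run all agents play the same pair $(x_t,y_t)$.

In the actual run, (9) bounds each consensus error by $(2nT^2D^2)^{-1}$ in dual norm. Apply (5) and take a union bound over agents, blocks and the two variables. Under the natural coupling, the two runs differ with probability at most $1/T$. Their expected cumulative losses therefore differ by at most $4nG$.

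Now work in the ideal run. Let $h_{\tau_b}$ be the rounded average from block $b$. We define it also for the final blocks, whose feedback is never used. Let $g_t$ be the sum of the agents' mean $x$-gradients at $(x_t,y_t)$.

The decisions in block $b$ are determined by the samples of earlier blocks. They are independent of $\tau_b$, of the oracle noise in block $b$, and of the rounding of its sample. Hence
$$\mathbb E\sum_{t=1}^T\langle g_t,x_t-x_t^*\rangle=nGH\;\mathbb E\sum_{b:\,\tau_b\le T}\langle h_{\tau_b},x_{\tau_b}-x^*_{\tau_b}\rangle.$$
There are at most $2T/H$ blocks. Applying Lemma 3 to both learners bounds the right side by $472\,nG\sqrt{\ell\mathcal CHT}$.

The saddle point inequality and convexity give
$$f_t(x_t,y_t)-f_t(x_t^*,y_t^*)\le f_t(x_t,y_t)-f_t(x_t^*,y_t)\le\langle g_t,x_t-x_t^*\rangle.$$
This bounds the expectation in (2) from above. For the other direction,
$$f_t(x_t^*,y_t^*)-f_t(x_t,y_t)\le f_t(x_t,y_t^*)-f_t(x_t,y_t),$$
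and the same argument applies to the $y$-learners. Adding $4nG$ proves (14). $\square$

**Corollary 1.** Let Assumptions 1–3 hold, with $N$ polynomial in $D$. With one consensus step per round,
$$\mathrm{Reg}^j(T)=\tilde{\mathcal O}\Big(nG\sqrt{\frac{T(DS_T+V_T)}{1-\sigma}}\Big).$$

*Proof:* By Lemma 1, $H=1+\lceil\ln(2\Gamma n^2T^2D^2)/(1-\sigma)\rceil$ satisfies (9). $\square$

**Remark 1.** Matrices that change in every round are covered too. Suppose that $\sum_t\|B_{t+1}-B_t\|$ and $\sum_t\|C_{t+1}-C_t\|$ are at most $W$. Freezing the matrices on $S$ intervals of length at most $\lceil T/S\rceil$ adds at most $TW/S$ to $V_T$. Thus $DS_T+V_T$ in (14) can be replaced by $\mathcal O(D+V_T+\sqrt{DTW})$.

**Remark 2.** Theorem 1 requires a known horizon, a shared seed and bounded stochastic gradients, whereas [1] requires only bounded second moments. Algorithm 1 also keeps exponentially many weights, so its role is to establish the minimax rate. Theorem 4 addresses whether that rate can be attained efficiently.

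## IV. Multiple Consensus Iterations

Suppose now that step 3 applies $A_t$ a total of $K_t\ge K$ times in round $t$. As in [1], we strengthen the connectivity condition.

**Assumption 4.** Every $\mathcal G_t$ is strongly connected.

Put $\sigma_1=1-\zeta/4n^2$ and $K^*=1+\ln(2n^2T^2D^2/\sigma_1)/(1-\sigma_1)$.

**Corollary 2.** Under Assumptions 2–4, inequality (14) holds with $H=\lceil K^*/K\rceil$. For $N$ polynomial in $D$, this gives
$$\mathrm{Reg}^j(T)=\tilde{\mathcal O}\Big(nG\sqrt{\Big(1+\frac1{K(1-\sigma_1)}\Big)T(DS_T+V_T)}\Big).$$

*Proof:* A block contains at least $KH\ge K^*$ consensus steps. Lemma 1 with $Q=1$, applied to these steps, bounds the left side of (9) by $\sigma_1^{K^*-2}$. This is at most $(2n^2T^2D^2)^{-1}$. $\square$

**Remark 3.** For $K\ge K^*$ we have $H=1$, and the next section shows that (14) is then optimal on simplices up to logarithms. We do not claim that the factor $\sqrt H$ is optimal for smaller $K$.

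## V. Lower Bounds

The losses in this section do not depend on $y$. We take $y_t^*$ constant and $C_t=I$.

### A. The Minimax Rate on the Simplex

We use the following family of instances twice. Fix $P\le T$ disjoint groups of $q=\lfloor T/P\rfloor$ rounds, and put $\varepsilon=1/(8\sqrt q)$. Fix vectors $h_t$ with $\|h_t\|_*\le1$ such that $\langle h_t,\cdot\rangle$ has range $[-1,1]$ on $X$. Given $\theta\in\{\pm1\}^P$, a round in group $k$ has losses

$$f_{i,t}(x,y)=-\varepsilon G\theta_k\langle h_t,x\rangle. \tag{15}$$

All agents receive the gradient $-G\omega_th_t$, where $\omega_t\in\{\pm1\}$ has mean $\varepsilon\theta_k$. The remaining rounds have zero losses.

**Lemma 4.** Let $\Theta$ contain at least $7/8$ of $\{\pm1\}^P$. For every algorithm and every agent $j$, some $\theta\in\Theta$ gives $\mathrm{Reg}^j(T)\ge nG\sqrt{PT}/23$.

*Proof:* See Appendix B.

**Theorem 2.** Let $X=\triangle_d$ with the 1-norm and $d\ge2$. Fix an integer $S\ge1$ and a number $V\ge0$. For every algorithm, even with unlimited communication, there is an instance with column-stochastic $B_t$, $S_T\le S$ and $V_T\le V$ on which
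$$\mathrm{Reg}^j(T)\ge c\,nG\min\big\{T,\sqrt{T(dS+V)}\big\}.$$

*Proof:* Put $p=\min\{\lfloor d/2\rfloor,T\}$, $S'=\min\{S,\lfloor T/p\rfloor\}$ and $P=pS'$. Then $P\ge\min\{dS/3,T/2\}$.

Label $2p$ coordinates by $(k,\pm)$, $k\in[p]$. Use $S'$ consecutive epochs, each cycling $q$ times through the phases $k=1,\dots,p$. A group consists of the rounds with a given epoch and phase, and $h_t=e_{k,+}-e_{k,-}$.

Within an epoch, the minimizer at phase $k$ is $e_{k,\theta_k}$. It is generated exactly by the matrix that sends both $e_{k,+}$ and $e_{k,-}$ to $e_{k+1,\theta_{k+1}}$, with cyclic indices, and fixes the unused coordinates. Use each epoch's matrix also for the transition into that epoch. Then $S_T\le S$ and $V_T=0$.

For a second instance, take $P=\min\{T,1+\lfloor V/2\rfloor\}$ consecutive groups, $h_t=e_1-e_2$ and $B_t=I$. Then $S_T=1$ and $V_T\le2(P-1)\le V$.

In both instances, continue the trajectory with the last matrix through the zero-loss rounds. Apply Lemma 4 to the instance with the larger $P$. $\square$

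Exchanging the roles of $x$ and $y$ gives the same bound with $m$ in place of $d$.

### B. A Geometry in Which Covering Is Nearly Optimal

In any norm, the nonexpansive matrices have a $1/T$-net of size at most $(3T)^{d^2}$. Aggregating over this net as in [3] adds $\mathcal O(Gd\sqrt{T\ln T})$ to the regret and at most one to $V_T$. The next theorem shows that the exponent of $d$ cannot be lowered in general, even when every known matrix is easy to use.

**Theorem 3.** Fix an integer $k\ge4$ and put $\gamma=1/(k+1)$. For infinitely many $d$ there is a norm on $\mathbb R^d$ with the following properties. Here $X$ is its unit ball, $Y$ is a point and $n=1$.

(i) For every $\|B\|\le1$ and $V\ge0$, an algorithm that knows $B$ and $V$ has regret at most $cG\ell\sqrt{\ln(dT)\,T(1+V)}$ whenever $V_T\le V$ under $B$.

(ii) For $T\ge d^2$, every algorithm that is not given $B$ has regret at least $cG\sqrt{Td^{2-4\gamma}}$ on some instance with $V_T\le d^{2-5\gamma}$ under a constant admissible $B$.

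*Proof:* Let $p$ be large, and put $r=p^k$, $b=\lfloor r/(32p^3)\rfloor$ and $d=(p+1)r$.

*Keys.* For every $i\in[r]$ and every table $\vartheta\in\{\pm1\}^{b\times p}$, draw an independent uniform key $\kappa_{i,\vartheta}\in\{\pm r^{-1/2}\}^r$. For $\theta=(\vartheta_1,\dots,\vartheta_r)$, let $R_\theta$ be the matrix with rows $\kappa_{i,\vartheta_i}^\top$.

By Hoeffding's inequality, the probability that some two keys have inner product exceeding $1/(2p)$ in absolute value is at most $r^24^{bp}\mathrm e^{-r/(8p^2)}=o(1)$. For fixed $\theta$, the same inequality on two $1/4$-nets of the sphere gives
$$\Pr[\|R_\theta\|_{2\to2}>8]\le81^r\mathrm e^{-8r}=o(1).$$
We may therefore fix the keys so that all pairwise inner products are at most $1/(2p)$ in absolute value, and so that $\Theta=\{\theta:\|R_\theta\|_{2\to2}\le8\}$ contains at least $7/8$ of all $\theta$.

*The norm.* An *atom* is a vector $\pm(z_1\kappa,\dots,z_p\kappa)\in(\mathbb R^r)^p$, where $\kappa=\kappa_{i,\vartheta}$ and $z$ is a cyclic shift of a row of $\vartheta$. Let $\mathcal K$ be the convex hull of the atoms and the Euclidean unit ball, and let $\|\cdot\|_{\mathcal K}$ be its gauge. On $(\mathbb R^r)^p\times\mathbb R^r$, define
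$$\|(u,o)\|=\max\{\|u\|_{\mathcal K},\ \|o\|_\infty,\ \|o\|_2/8\}.$$

**Lemma 5.** In this norm, a sum of $L\le T$ martingale differences of dual norm at most one has expected squared dual norm at most $cL\ln(dT)$.

The lemma is proved in Appendix C.

*Part (i).* Let $G=1$, and let $\mathcal U$ be the set of sequences in $X$ with variation at most $V$ under $B$. Consider the game with linear losses $\|g_t\|_*\le1$ and comparators in $\mathcal U$. Applying the minimax theorem in each round, from last to first as in [20], shows that its value is
$$\sup\mathbb E\Big[\sum_t\min_{x\in X}\langle\mathbb E_{t-1}g_t,x\rangle-\min_{u\in\mathcal U}\sum_t\langle g_t,u_t\rangle\Big]\le\sup\mathbb E\max_{u\in\mathcal U}\sum_t\langle\eta_t,u_t\rangle.$$
The suprema are over joint laws of the gradients, and $\eta_t=\mathbb E_{t-1}g_t-g_t$.

Number the rounds from zero. Let $I_s$ be the set of $t$ whose chain $t,t^-,\dots,0$ contains $s$. Unrolling (12) gives
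$$\sum_t\langle\eta_t,u_t\rangle=\sum_s\Big\langle\sum_{t\in I_s}(B^\top)^{t-s}\eta_t,\ \delta_s\Big\rangle.$$
We have $\sum_s|I_s|\le(\ell+1)T$, and (13) gives $\sum_s\|\delta_s\|^2\le2(1+\ell V)$. By Cauchy–Schwarz and Lemma 5, the value is at most $c\ell\sqrt{\ln(dT)\,T(1+V)}$. Running the corresponding strategy on the stochastic gradients proves (i).

*Part (ii).* Let $\Sigma(u_1,\dots,u_p)=(u_2,\dots,u_p,u_1)$, and define
$$B_\theta(u,o)=\big(\Sigma u,\ R_\theta(\Sigma u)_1\big).$$
The shift preserves $\mathcal K$, and every block of a point of $\mathcal K$ has Euclidean norm at most one. The rows of $R_\theta$ are unit vectors. Hence $\|B_\theta\|\le1$ for $\theta\in\Theta$.

Use (15) with $P=rbp\le d^2$, so that there is one group for each sign in $\theta$. Divide time into segments indexed by $(i,\beta)\in[r]\times[b]$. Segment $(i,\beta)$ has $h_t=(0,e_i)$ and cycles $q$ times through the signs $z_1,\dots,z_p$ in row $\beta$ of $\vartheta_i$.

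Start this segment at $(u,R_\theta u_1)$, where $u=(z_1\kappa_{i,\vartheta_i},\dots,z_p\kappa_{i,\vartheta_i})$, and then follow $B_\theta$. The trajectory stays in $X$. Its coordinate $o_i$ runs cyclically through $z_1,\dots,z_p$, so each of its points minimizes the current loss.

Variation occurs only between segments, and so $V_T\le2rb\le d^{2-5\gamma}$. Finally, $P\ge p^{2k-2}/64\ge cd^{2-4\gamma}$, and Lemma 4 proves (ii). $\square$

### C. A Computational Barrier on the Simplex

We use the following form of the planted clique hypothesis; see [17], [21].

**Hypothesis PC.** Fix $\beta>0$ and let $\rho\le M^{-1/2-\beta}$. Compare a uniformly random graph on $M$ vertices with the same graph after a clique is added on a random set that contains each vertex independently with probability $\rho$. Every randomized polynomial-time test accepts these two distributions with probabilities that differ by $o(1)$.

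**Theorem 4.** Assume PC and fix $\gamma\in(0,1/2)$. Let $n=G=1$, $X=\triangle_d$ and $T=d\lfloor d^{1/2-\gamma}\rfloor$. No polynomial-time algorithm has, for all large $d$, regret at most $T/10$ on every instance with $V_T\le2d$ under a constant column-stochastic matrix.

On these instances, with $Y$ a point, Theorem 1 gives regret $\tilde{\mathcal O}(Td^{-1/4+\gamma/2})=o(T)$.

*Proof:* Suppose that such an algorithm exists. Put $p=\lfloor d^{1/2-\gamma}\rfloor$, $J=\lceil d^{(1+\gamma)/2}\rceil$ and $\rho=1/J$. We construct a test for graphs on $2d$ vertices.

*The test.* Add to the input graph $J-1$ independent cliques $U_2,\dots,U_J$, each with inclusion probability $\rho$. Call the first $d$ vertices rows and the others columns, and identify the columns with the coordinates of $\triangle_d$. Set $a_{iv}=1$ if row $i$ is adjacent to column $v$, and $a_{iv}=-1$ otherwise.

Fix disjoint sets $L_1,\dots,L_p$ of $\lfloor d/p\rfloor$ columns each. Run the algorithm on the rounds $(i,s)\in[d]\times[p]$ in lexicographic order, returning the gradient $-\sum_{v\in L_s}a_{iv}e_v$. Its gain on row $i$ is
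$$W_i=\sum_{s=1}^p\sum_{v\in L_s}a_{iv}[x_{(i,s)}]_v\le p.$$
Call the row *successful* if $W_i\ge p/2$. Accept if some row outside $U_2\cup\dots\cup U_J$ is successful.

*Without a planted clique.* For a row outside the added cliques, $W_i$ is a sum of $p$ martingale differences bounded by one. By Azuma's inequality, the test accepts with probability at most $d\,\mathrm e^{-p/8}=o(1)$.

*With a planted clique $U_1$.* Call a vertex *covered* if it belongs to some $U_j$, and *private* if it belongs to exactly one. Let $\mathcal E$ be the event that every $U_j$ has at most $2d/J$ rows and has a private column in every $L_s$.

Each column is private to a given clique with probability at least $1/(\mathrm eJ)$, independently across columns. Since $|L_s|/J=\Omega(d^{\gamma/2})$, Chernoff and union bounds give $\Pr[\mathcal E]=1-o(1)$.

Condition on cliques satisfying $\mathcal E$. The entries $a_{iv}$ not forced by a clique are independent uniform signs, and each is used at most once. The feedback is therefore a valid stochastic gradient of
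$$f_{(i,s)}(x)=-\sum_{v\in L_s:\ i,v\text{ lie in a common }U_j}[x]_v.$$

For each clique, choose one private column in each of $L_1,\dots,L_p$. The resulting paths are disjoint, so one column-stochastic matrix $B$ advances all of them. On a covered row, the path of a clique containing that row consists of minimizers. On an uncovered row the losses vanish, and any of the paths will do. Thus $V_T\le2d$ under $B$.

The assumed guarantee now reads
$$\mathbb E\sum_{i\text{ covered}}(p-W_i)\le dp/10.$$
So the expected number of covered rows that are unsuccessful is at most $d/5$.

Remove the conditioning. The expected number of private rows is at least $d/\mathrm e$. The expected number of successful private rows, counted only on $\mathcal E$, is therefore at least $d(1/\mathrm e-1/5-o(1))$. On $\mathcal E$, each clique accounts for at most $2d/J$ of these rows.

The cliques are exchangeable, and the algorithm sees only the final graph. Consequently $U_1$ has a successful private row with probability at least
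$$\tfrac12(1/\mathrm e-1/5)-o(1),$$
which exceeds $0.08$ for large $d$. The test accepts whenever this happens, contradicting PC. $\square$

## VI. Conclusions

On the simplex, the minimax dynamic saddle point regret with unknown predictive matrices is $\tilde\Theta(\min\{T,\sqrt{T(DS_T+V_T)}\})$. The upper bound holds for every norm whose unit ball has polynomially many vertices, and enough consensus steps make it independent of the network topology. In other norms, the added cost can approach the covering bound $D\sqrt T$. Under the planted clique hypothesis, the minimax rate on the simplex cannot be reached in polynomial time. The best polynomial-time rate on the simplex, and the dependence on dimension for $p$-norms with $1<p<2$, are not determined here.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 3

By (7), the update (8) never increases the total weight. Every weight thus stays in $(0,1]$. Moreover,
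$$1+\tanh s=\mathrm e^s/\cosh s\ge\mathrm e^{s-s^2/2}.$$
Jensen's inequality then gives, for every candidate and every $\lambda$,
$$\sum_{t\in\mathcal T}\langle h_t-\bar h_t,x_t-\hat u_t\rangle\le\frac1\lambda\ln\frac{\ell+1}{\pi(\hat u)}+\frac\lambda2\sum_{t\in\mathcal T}\mathbb E_{h'\sim\phi_t}\langle h_t-h',x_t-\hat u_t\rangle^2.$$

Hold the realized $h_t,x_t,\phi_t$ fixed, and average over the random candidate of Lemma 2. Since $\|h_t-h'\|_*\le4$ and $\|x_t-u_t\|\le2$, each squared term has mean at most $64+16(25\ell-1)\le448\ell$. Also, $\langle\bar h_t,x_t-u_t\rangle\le0$ by (7), and $\ln(\ell+1)\le\mathcal C$. Therefore
$$\sum_{t\in\mathcal T}\langle h_t,x_t-u_t\rangle\le6\mathcal C/\lambda+224\lambda\ell|\mathcal T|.$$

For nonempty $\mathcal T$, let $\lambda_0=\sqrt{\mathcal C/(\ell|\mathcal T|)}$, which is at least $2^{-\ell}$. If $\lambda_0\le1$, choose $\lambda\in[\lambda_0/2,\lambda_0]$ from the grid. Otherwise the trivial bound $4|\mathcal T|$ suffices. $\square$

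### B. Proof of Lemma 4

Draw $\theta$ uniformly. Fix a group $k$ and condition on the other signs. The laws of all observations under $\theta_k=1$ and $\theta_k=-1$ have Kullback–Leibler divergence
$$q\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4q\varepsilon^2=\frac1{16}.$$
By Pinsker's inequality, $\mathbb E[\theta_k\langle h_t,x_{j,t}\rangle]\le1/4$ in every round of the group.

The regret averaged over $\theta$ is thus at least $\frac34nG\varepsilon Pq$. It never exceeds $2nG\varepsilon Pq$, so the signs outside $\Theta$ contribute at most $\frac14nG\varepsilon Pq$. Some $\theta\in\Theta$ therefore has regret at least
$$\tfrac12nG\varepsilon Pq=nGP\sqrt q/16.$$
The claim follows from $q\ge T/(2P)$. $\square$

### C. Proof of Lemma 5

The dual norm is the sum of the dual norms of the two components. On the second component it lies between $\|\cdot\|_2$ and $8\|\cdot\|_2$, so orthogonality of martingale differences suffices there. On the first component it equals $\max\{\|y\|_2,\max_a\langle y,a\rangle\}$, where $a$ ranges over the atoms.

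We first show that the list $\mathcal L(y)=\{a:\langle y,a\rangle>\|y\|_2\}$ has at most $r$ elements. View $y\ne0$ as a $p\times r$ matrix $\mathsf Y$. The key $\kappa$ of any listed atom satisfies $\|\mathsf Y\kappa\|_2^2>\|y\|_2^2/p$. If there are $s\ge1$ such keys, their Gram matrix has norm at most $1+s/(2p)$. Hence
$$\frac sp\|y\|_2^2<\sum_\kappa\|\mathsf Y\kappa\|_2^2\le\Big(1+\frac s{2p}\Big)\|y\|_2^2,$$
which gives $s<2p$. Each key carries at most $2bp$ atoms, so $|\mathcal L(y)|\le4bp^2\le r$.

Let $y_1,\dots,y_L$ be the partial sums of the first component, and let $\alpha>0$. Pinelis's inequality for Hilbert space martingales [22] gives
$$\Pr[\max_t\|y_t\|_2>\alpha]\le2\mathrm e^{-\alpha^2/(2L)}.$$

Suppose that $\max_t\|y_t\|_2\le\alpha$ and that $\langle y_L,a\rangle>2\alpha+1$ for some atom $a$. At the first time $t$ with $\langle y_t,a\rangle>\alpha$, we have $a\in\mathcal L(y_t)$ and $\langle y_L-y_t,a\rangle>\alpha$.

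The list $\mathcal L(y_t)$ is known at time $t$. Apply Azuma's inequality conditionally to each of its members, and take a union bound over $t$. This yields
$$\Pr[\|y_L\|_*>2\alpha+1]\le(2+Lr)\,\mathrm e^{-\alpha^2/(2L)}.$$
Integrating this tail bound proves the lemma. $\square$
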